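# Quantised Neural Networks with Curved Activations: Verification Is NEXPTIME-Hard for Binary Bit-Widths

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study reachability under linear specifications for feedforward neural networks that are evaluated with rounding to nearest, at a bit-width given in binary. We show that this problem is NEXPTIME-hard for every activation function that is three times continuously differentiable, with non-zero second derivative, on some interval. It is NEXPTIME-complete if the activation is evaluated in time polynomial in the bit-width. A single layer suffices. In floating-point arithmetic, the result holds for any implementation of the activation that is accurate to a few units in the last place. In fixed-point arithmetic it needs essentially correct rounding and, outside a class containing sigmoid, tanh, GELU and SiLU, constraints that relate inputs to outputs. With such constraints, hardness for sigmoid and tanh holds for *one fixed network and one fixed specification*, so that the bit-width is the only input. Under the assumptions of the first result, safety at all sufficiently large bit-widths is undecidable.

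## 1 Introduction

Feedforward neural networks (FNN) are designed over the real numbers and executed in finite-width arithmetic. A safety guarantee has to hold for the executed network. This raises the question of whether quantisation makes verification harder.

The standard verification task is *reachability*: is there an input for which the input and the output satisfy given linear constraints? For ReLU networks in exact arithmetic it is NP-complete [Katz et al., 2017; Sälzer and Lange, 2021]. Henzinger et al. [2021] proved PSPACE-hardness for quantised networks, using bit-widths given in binary and bit-vector specifications. Alsmann et al. [2026] examined these two ingredients separately. They classify reachability under linear specifications as NP-complete even for binary bit-widths, and attribute the higher complexity to the specification language rather than to quantisation.

All of this concerns piecewise linear activations. Many networks use sigmoid, tanh, GELU, SiLU or hard-swish instead. Over the reals, polynomial activations lead to the existential theory of the reals [Wurm, 2023], and sigmoid leads to Tarski's exponential function problem [Isac et al., 2023]. For their quantised versions under linear specifications, we know of no lower bound beyond NP.

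In this paper we determine the complexity of these problems. Call an activation *curved* if on some interval it is $C^3$ with non-zero second derivative. Under the assumptions on accuracy and specifications stated in Section 3, we show the following.

1. Reachability with binary bit-width is NEXPTIME-hard for every curved activation, and NEXPTIME-complete if the activation is evaluated efficiently. Since NP ≠ NEXPTIME, there is no polynomial-time translation into SAT, mixed-integer programming or exact ReLU verification.
2. For sigmoid and tanh, hardness holds for one fixed network and one fixed linear specification on its inputs and outputs.
3. For every curved activation, safety at all sufficiently large bit-widths is undecidable.

For piecewise polynomial activations such as hard-swish, real-valued reachability is in PSPACE [Canny, 1988]. So quantisation alone raises their complexity, unless PSPACE = NEXPTIME.

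It is well known that four curved neurons approximate a product [Lin et al., 2017]. Two further steps are needed. First, approximate products must become exact integer arithmetic. In fixed-point arithmetic we obtain the integers from the points at which the rounded activation jumps.

Second, integer arithmetic must control exponentially many individual digits. The known encodings with short solutions use bitwise operations for this [Jones and Matiyasevich, 1984; Kovásznai et al., 2016], and linear specifications have none. Removing them with a fixed number of equations is the problem posed by Adleman and Manders [1976]. We remove them with polylogarithmically many equations, or with a fixed number if the real exponential is available. Our construction uses partial fractions and builds on the idea of Manders and Adleman [1978] of making one binary choice per prime.

Section 2 fixes notation and Section 3 states the main results. Section 4 simulates integer arithmetic in a quantised layer. Section 5 proves NEXPTIME-hardness, and Section 6 constructs the fixed network. Section 7 concludes.

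## 2 Preliminaries

**Finite-width arithmetics.** We use the formats of Alsmann et al. [2026]. The fixed-point format $\mathbb F^{\rm ix}_{b,f}$ has $b$ bits, $f$ of them fractional. The floating-point format $\mathbb F^{\rm loat}_{p,e}$ has $p$ mantissa bits and $e$ exponent bits, and contains $0$. Parameters and results of operations are rounded to nearest with ties to even, and overflow saturates. Sums are evaluated in the order of their variables.

For the lower bounds, $\mathbb F_f$ denotes one of the two families
$$\mathbb F^{\rm ix}_{2f,f}\qquad\text{or}\qquad \mathbb F^{\rm loat}_{f,\lceil\log_2 f\rceil+3},$$
and $u=2^{-f}$.

**Activation functions.** A function $\sigma:\mathbb R\to\mathbb R$ is *curved* if it is $C^3$ with $\sigma''\neq0$ on some open interval. This interval contains a point $a^*$ at which $\sigma'$ is rational and non-zero. We call $\sigma$ *anchored* if $a^*$ can be chosen so that $a^*$ or $\sigma(a^*)$ is also rational.

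The usual curved activations are anchored. Take $a^*=0$ for GELU, SiLU, softplus and hard-swish, and $a^*=1$ for squared ReLU. Take $\sigma(a^*)=\frac14,\frac12,-\frac12$ for the logistic sigmoid, tanh and ELU, respectively.

An implementation $\sigma_{\mathbb F}:\mathbb F\to\mathbb F$ is *accurate* if, on each bounded interval and for all large $f$, its error in $\mathbb F_f$ is

- $O(u)$ in floating-point arithmetic, and
- at most $u/2+u^2$ in fixed-point arithmetic.

The second condition holds for correct rounding. It also holds if one approximates $\sigma$ to within $u^2$ and then rounds.

**Networks and specifications.** A *$\sigma$-network* is an FNN with rational parameters in which every neuron applies $\sigma$. A *specification* is a conjunction of strict or weak rational linear constraints on inputs and outputs. It is *separated* if no constraint mentions both an input and an output. Separated specifications are those of Alsmann et al. [2026]. General ones amount to allowing identity neurons that copy inputs to the output.

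A pair $(N,L)$ of a network and a specification is *positive in $\mathbb F$* if some input over $\mathbb F$ satisfies $L$ when both $N$ and $L$ are evaluated in $\mathbb F$. Otherwise it is *safe*.

**Diophantine systems.** A *system* is a conjunction of equations $X=1$, $X+Y=Z$ and $XY=Z$ over $\mathbb N$. We freely use signed integers, fractions, order, floors, remainders and coprimality. Each use costs a constant number of equations, with auxiliary values polynomial in the values involved.

## 3 Verifying FNN with Curved Activations: Overview

Fix $\sigma$ and its implementation. Our main problem is the following.

**$\mathrm{Reach}_\sigma(\mathcal F,\mathrm{LP})$:** given a format $\mathbb F$ with parameters in binary, a $\sigma$-network $N$ and a specification $L$, decide whether $(N,L)$ is positive in $\mathbb F$.

**Theorem 1.** *Let $\sigma$ be curved and accurately implemented. For either family $\mathbb F_f$, the problem $\mathrm{Reach}_\sigma(\mathcal F,\mathrm{LP})$ is NEXPTIME-hard for single-layer networks. Separated specifications suffice in floating-point arithmetic, and in fixed-point arithmetic if $\sigma$ is anchored. The problem is NEXPTIME-complete if $\sigma_{\mathbb F}$ is computable in time polynomial in the bit-width.*

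An activation made of finitely many $C^3$ pieces is either curved or piecewise linear. The next statement therefore gives a dichotomy in fixed-point arithmetic, apart from piecewise linear functions with irrational data. It is a case of the classification of Alsmann et al. [2026]. Appendix A supplies a proof that allows for exponentially long witnesses.

**Proposition 2.** *Let $\sigma$ be piecewise linear with rational coefficients and breakpoints, and correctly rounded. For the fixed-point family $\mathbb F_f$, the problem $\mathrm{Reach}_\sigma(\mathcal F,\mathrm{LP})$ is NP-complete.*

For the two classical sigmoidal functions, the whole instance can be moved into the bit-width.

**Theorem 3.** *Let $\sigma$ be the logistic sigmoid or tanh, accurately implemented. For either family $\mathbb F_f$ there are a single-layer $\sigma$-network $N$ and a (non-separated) specification $L$ such that*
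$$\{f\text{ in binary}\mid (N,L)\text{ is positive in }\mathbb F_f\}$$
*is NEXPTIME-hard. It is NEXPTIME-complete if $\sigma_{\mathbb F}$ is computable in time polynomial in the bit-width.*

## 4 Simulating Integer Arithmetic by Rounding

**Theorem 4.** *Let $\sigma$ be curved and accurately implemented, and fix a family $\mathbb F_f$. There are constants $f_0,c$ and a polynomial-time map from systems $E$ to pairs $(N_E,L_E)$, with $N_E$ a single layer, such that for all $f\ge f_0$:*

1. *if $(N_E,L_E)$ is positive in $\mathbb F_f$, then $E$ has a solution;*
2. *if $E$ has a solution with all values at most $2^{f/24}/c$, then $(N_E,L_E)$ is positive in $\mathbb F_f$.*

*The specification is separated in the cases listed in Theorem 1.*

Put $\tau=u^{1/24}$. We write $x\asymp y$ if $x/y$ lies between two positive constants. All constants depend only on $\sigma$ and its implementation, and $f$ is assumed large.

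Let $s(x)=\pm\sigma(\pm qx)$, and rescale $a^*$ accordingly. Choose the signs and the positive integer $q$ so that $s''(a^*)>0$ and $A=s'(a^*)$ is an integer with $A\ge2$. Fix a small closed interval $J$ with dyadic endpoints and $a^*$ in its interior, on which $s''>0$ and $|s'-A|\le\frac1{20}$.

We write constraints over input variables and terms $[\ell]$. Here $\ell$ is an integer linear form in the inputs, and $[\ell]$ is the computed value of $s(\ell)$. Such a term is realised by a new input, constrained to equal $\pm q\ell$, and one neuron that reads this input with weight $1$. We always add the constraint $\ell\in J$. The variables $a,w$ below range over $J$, and other lower-case variables over $[0,\frac12]$.

In fixed-point arithmetic, our constraints have integer coefficients after clearing denominators, so they are evaluated exactly. In floating-point arithmetic their evaluation adds an error $O(u)$, except for those involving the variables $R$ below, which we analyse separately.

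For a base point $a$, define
$$\Delta_1(x)=[a+x]-[a],\qquad \Delta_2(x,y)=[a+x+y]-[a+x]-[a+y]+[a].$$
Taylor's theorem gives
$$\Delta_1(x)=s'(a)x+O(x^2+u),\qquad \Delta_2(x,y)=s''(a)xy+O\big(xy(x+y)+u\big).\tag{1}$$
By the mean value theorem, $\Delta_1(x)\asymp x$ and $\Delta_2(x,y)\asymp xy$ also hold throughout $J$, up to additive errors $O(u)$.

To multiply integers by (1), we need a grid whose spacing is much larger than $\sqrt u$.

**Lemma 5.** *For each $n$ there are $O(n)$ constraints, with variables including $a,t_9,\delta,g_1,\dots,g_n$, that have the following properties.*

1. *Every solution has $t_9\asymp\tau^9$. Moreover, there are a real $\delta_0\asymp\tau^{10}$ and natural numbers $G_i=O(1/\tau)$ with*
$$\delta=\delta_0(1+O(\tau^2)),\qquad g_i=\delta_0(G_i+O(\tau^2)).$$
2. *For a constant $c$, every tuple with all $G_i\le1/(c\tau)$ arises from a solution in which $a$ is the rounding of $a^*$.*

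*The constraints are separated in the cases listed in Theorem 1.*

*Proof.* In both arithmetics we will force a variable $v$ to equal $u$. Assume this for the moment.

**Scales.** For a large constant $\kappa_1$, impose $t_j\ge\kappa_1v$ for $1\le j\le24$, as well as $t_{24}\le2\kappa_1v$ and
$$\Delta_2(t_j,t_1)\le\Delta_1(t_{j+1})\le2\Delta_2(t_j,t_1)\qquad(j<24).$$
The middle term dominates the errors $O(u)$, so $t_{j+1}\asymp t_jt_1$. As $t_{24}\asymp u$, we get $t_j\asymp\tau^j$ for all $j$.

These constraints are satisfiable when $a$ is the rounding of $a^*$. Take reals with $s'(a)t_{j+1}=\frac32s''(a)t_jt_1$ and $t_{24}=\frac32\kappa_1u$, and round them.

We also impose $g_i\le t_9$ for all $i$.

**Floating-point arithmetic.** For $R\ge1$, let $\mathrm{ulp}(R)$ be the distance from $R$ to the next larger number. Consider
$$R\ge1,\qquad R'-R=x,\qquad 0<x\le\tfrac12,\qquad R+\tfrac38x=R'',\qquad R=R''.\tag{2}$$
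Number the variables so that the right-hand side of each equation is subtracted last. The difference $R'-R$ is exact and is a positive multiple of $\mathrm{ulp}(R)$. The sum $R+\frac38x$ rounds to $R$ if $x=\mathrm{ulp}(R)$, and to a larger number if $x\ge2\,\mathrm{ulp}(R)$. So (2) expresses $x=\mathrm{ulp}(R)$.

One copy of (2), with $R=1$, gives $v=u$. A second copy, with $R$ free, gives $\delta=\mathrm{ulp}(R)$. Add $t_{10}\le\delta\le4t_{10}$ and $R_i-R=g_i$, with new inputs $R_i$. Then each $g_i$ is a multiple of $\delta$, which proves the first claim with $\delta_0=\delta$. For the second, choose a suitable power of two for $\delta$, and put $R=\delta/u$ and $R_i=R+G_i\delta$.

**Fixed-point arithmetic.** Write $g_{n+1}=\delta$. Introduce variables $z_i\le t_{11}$ and $z_i'$ for $0\le i\le n+1$. Let
$$\psi(x)=s(x)-Ax,\qquad \psi_{\mathbb F}(x)=[x]-Ax.$$
The function $\psi$ is almost flat near $a^*$, so a jump of $\psi_{\mathbb F}$ there determines $\psi$ far more precisely than to within $u$.

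*Step 1: jumps.* Let $S(x)=[x+v]-[x]$, and impose
$$v>0,\qquad A\cdot S(a+z_i)=(A+1)\cdot S(w)\quad\text{for all }i.\tag{3}$$
Since $A$ and $A+1$ are coprime, $S(w)=Amu$ and $S(a+z_i)=(A+1)mu$ for an integer $m$. Write $v=Vu$ and $\varepsilon=V/20+1+2u$. Accuracy and $|s'-A|\le\frac1{20}$ give
$$|Am-AV|\le\varepsilon,\qquad |(A+1)m-AV|\le\varepsilon.$$
Thus $m\le2\varepsilon$ and $V\le m+\varepsilon/2\le\frac52\varepsilon$. This implies $V\le2$ and $\varepsilon<2$. The first inequality now gives $m=V$, and the second gives $V=1$.

Hence $v=u$. The expression $v'=S(a+z_0)-S(w)$, which involves only outputs, also equals $u$. Furthermore,
$$\psi_{\mathbb F}(a+z_i+u)=\psi_{\mathbb F}(a+z_i)+u.\tag{4}$$

*Step 2: the base point.* For a large constant $\kappa_2$, impose
$$\big|[a+t_8]-[a-t_8]-2At_8\big|\le\kappa_2v.$$
The expression inside is $2t_8\psi'(a)+O(u)$, because $t_8^3\asymp u$. Therefore $\psi'(a)=O(\tau^{16})$.

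This is the only constraint that mixes inputs and outputs. If $\sigma$ is anchored, replace it by $|a-a^*|\le v$ or by $|[a]-s(a^*)|\le\kappa_2v'$, whichever has a rational constant. Either gives $\psi'(a)=O(u)$. In all cases the rounding of $a^*$ satisfies the constraint.

Define integers $k_i$ by $\psi_{\mathbb F}(a+z_i)=k_iu$. By (4) and accuracy,
$$\psi(a+z_i)\le(k_i+\tfrac12)u+u^2,\qquad \psi(a+z_i+u)\ge(k_i+\tfrac12)u-u^2.$$
These two values of $\psi$ differ by $O(u\tau^{11})$. Hence $\psi(a+z_i)=(k_i+\frac12)u+O(u\tau^{11})$. Expanding at $a$ yields
$$s''(a)z_i^2=2u(k_i+\varphi)+O(\tau^{27}),\tag{5}$$
where $\varphi=\frac12-\psi(a)/u$ does not depend on $i$.

*Step 3: the unit.* Impose
$$13v'\le\Delta_2(3z_{n+1},3z_{n+1})-\Delta_2(3z_0,3z_0)\le23v'.$$
The middle expression contains eight rounded values. By (5), it is within $5u$ of $18u(k_{n+1}-k_0)$. The constraint therefore holds exactly when $k_{n+1}-k_0=1$.

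*Step 4: magnification.* Impose
$$|\Delta_2(z_i',t_{11})-\Delta_2(z_i,t_4)|\le\kappa_2v'\qquad(i\ge0),\tag{6}$$
$$|\Delta_1(g_i)-\Delta_2(z_i',z_i')+\Delta_2(z_0',z_0')|\le\kappa_2v'\qquad(i\ge1).\tag{7}$$
Put $\lambda=t_4/t_{11}\asymp\tau^{-7}$. Constraint (6) first gives $z_i'=O(\tau^4)$ and then, by (1), $z_i'=\lambda z_i+O(\tau^8)$. With (5) we obtain
$$\Delta_2(z_i',z_i')=2\lambda^2u(k_i+\varphi)+O(\tau^{12}).$$
Constraint (7) first gives $g_i=O(\tau^8)$ and then
$$g_i=\delta_0(k_i-k_0)+O(\tau^{12}),\qquad \delta_0=2\lambda^2u/s'(a)\asymp\tau^{10}.\tag{8}$$
This proves the first claim with $G_i=k_i-k_0$.

For the second claim, let $x$ run from $a$ to $a+t_{11}$ in steps of $u$. Each step changes $\psi_{\mathbb F}$ by $-u$, $0$ or $u$, and the total increase is $\asymp u/\tau^2$. So there are upward jumps from $\asymp\tau^{-2}$ consecutive levels. Choose the $z_i$ at such jumps, with $k_i-k_0=G_i$ and $k_{n+1}-k_0=1$.

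A non-zero step requires $\psi/u$ to be close to a half-integer. Since $\psi/u$ moves in steps of size $o(1)$, some step is zero. Choose $w$ there. Now (3) holds.

Increasing $z_i'$ by $u$ changes the signed expression in (6) by $O(u)$. That expression is at most $O(u)$ at $0$ and positive at $t_3$. So some $z_i'$ satisfies (6). If $G_i=0$, take $z_i=z_0$, $z_i'=z_0'$ and $g_i=0$. In the remaining cases, the same argument on $[0,t_7]$ gives a $g_i$ satisfying (7). By (8), $g_i\le t_9$ holds if $c$ is large enough. ∎

*Proof of Theorem 4.* Represent the variable $X_i$ of $E$ by $g_i$, and translate equations as follows:
$$\begin{aligned}
X_i=1&:\quad 2|g_i-\delta|\le\delta,\\
X_i+X_j=X_k&:\quad 2|g_i+g_j-g_k|\le\delta,\\
X_iX_j=X_k&:\quad 2|\Delta_2(g_i,g_j)-\Delta_2(g_k,\delta)|\le\Delta_2(\delta,\delta).
\end{aligned}$$
We have $u/\delta_0^2\asymp\tau^4$. So (1) and Lemma 5 give
$$\Delta_2(g_i,g_j)=s''(a)\delta_0^2\,(G_iG_j+O(\tau)),$$
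and likewise for the terms containing $\delta$. Each constraint therefore compares the absolute value of an integer with $\frac12+O(\tau)$. It holds exactly when the corresponding equation holds for the $G_i$. ∎

**Corollary 6.** *Under the assumptions of Theorem 4, it is undecidable whether a given pair $(N,L)$ is safe in $\mathbb F_f$ for all sufficiently large $f$.*

*Proof.* The pair $(N_E,L_E)$ has this property exactly when $E$ is unsolvable. Solvability is undecidable by Matiyasevich's theorem, cf. [Davis, 1973]. ∎

Curvature also matters when the bit-width is given in unary.

**Corollary 7.** *Under the assumptions of Theorem 4, reachability with $f$ in unary is NP-hard for a fixed network and a fixed number of constraints.*

*Proof.* Solvability of $\alpha X^2+\beta Y=\gamma$ over $\mathbb N$, for positive $\alpha,\beta,\gamma$, is NP-complete [Manders and Adleman, 1978]. Apply Theorem 4 to this equation with $\alpha,\beta,\gamma$ as variables. Fix the first by $2|g-\alpha\delta|\le\delta$, where $g$ represents it, and the other two likewise. All values in a solution are at most $\max(\alpha,\beta,\gamma)$, so an $f$ linear in the input length suffices. ∎

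For ReLU in fixed-point arithmetic, the same restriction gives a bounded number of integer programs in fixed dimension. These are solvable in polynomial time [Lenstra, 1983].

## 5 Verifying FNN with the Bit-Width in Binary

To prove Theorem 1, we encode a NEXPTIME-complete problem by small systems whose solutions have exponentially many bits.

**Proposition 8** ([Gottesman and Irani, 2013]). *There is a fixed finite tile set, with horizontal and vertical compatibility relations and a designated tile, for which the following problem is NEXPTIME-complete: given $m$ in binary, can the $m\times m$ grid be tiled with the designated tile in all four corners?*

We call such an $m$ *tileable*. An *extended system* may also use four *special functions* with *index* $k$:
$$x^k,\qquad k!,\qquad T^{\underline k}=T(T-1)\cdots(T-k+1),\qquad I_k(T,z)=k!\sum_{j<k}\binom Tjz^j.$$
The central step is to define numbers with small digits.

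**Lemma 9.** *There is a fixed extended system $\mathrm{Small}(M,X)$ with the following properties for all large $M$, where $B=2M^3$.*

1. *In every solution, $X=\sum_{j<M}d_jB^j$ with $0\le d_j\le M^2$.*
2. *Every such $X$ with all $d_j\in\{0,1\}$ extends to a solution with $M^{O(1)}$ bits.*

*All indices are fixed polynomials in $M$. Except in powers, they are $B$ or $B/2$.*

*Proof.* Put $C=2^B$ and $\ell=B^2$, and define
$$h_i=2^{-\ell}C^i(1-i^{-\ell})^\ell\quad(1\le i<B),\qquad h=\sum_ih_i<1.$$
For an odd prime $p$, the number $2^\ell$ divides $(p^\ell-1)^\ell$. So the denominator of $h_p$ is a power of $p$, while $2^\ell h_p$ is very close to $C^p$.

*Computing $h$.* Let $G=(B-1)!$, and consider the integer polynomials
$$P(x)=\prod_{i=1}^{B-1}(x-i),\qquad V(x)=\frac{P(x)+G}{x},\qquad F(x)=I_B(x,C-1)\,\big(G^\ell-V(x)^\ell\big)^\ell.$$
Here $V$ is a polynomial because $B$ is even, so that $P(0)=-G$. For $1\le i<B$ we have $V(i)=G/i$ and $I_B(i,C-1)=B!\,C^i$. Hence $F(i)=Kh_i$ with $K=B!\,G^{\ell^2}2^\ell$. It suffices to compute $H=\sum_iF(i)=Kh$.

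Put $T=BK+B$. The values $P(T)$ and $F(T)$ take a constant number of operations. So does $P'(T)$ modulo $P(T)$, since
$$P'(T)\equiv\frac{P(T+P(T))}{P(T)}-1\pmod{P(T)}.$$
As $T-i$ divides $F(T)-F(i)$,
$$\frac{F(T)P'(T)}{P(T)}=\sum_i\frac{F(T)}{T-i}\equiv\sum_i\frac{F(i)}{T-i}\pmod1.$$
The last sum lies in $[H/T,H/(T-B)]\subseteq[0,1)$. It is therefore the fractional part $\xi$ of the left-hand side. Since $HB<T-B$, we get $H=\lfloor T\xi\rfloor$.

*Choosing a set of primes.* Require integers $Y,Y'$ and $D,D'\ge1$ with
$$h=\frac YD+\frac{Y'}{D'},\qquad0\le Y<D,\qquad\gcd\big(D,\;D'\cdot(B/2)!\big)=1.\tag{9}$$
We claim that the possible values of $Y/D$ are exactly the sums $\sum_{p\in\mathcal S}h_p$, where $\mathcal S$ is a set of primes in $(B/2,B)$.

Given a solution, let $\mathcal S$ consist of the primes in this interval that divide $D$. Then
$$\frac YD-\sum_{p\in\mathcal S}h_p=\sum_{i\notin\mathcal S}h_i-\frac{Y'}{D'}.$$
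Every prime in the denominator on the left divides $D$. Such a prime exceeds $B/2$, so it divides neither $2D'$ nor any $i<B$ outside $\mathcal S$. It therefore does not occur in the denominator on the right. Both sides are thus integers. The left side is a difference of two numbers in $[0,1)$, so it is $0$.

Conversely, given $\mathcal S$, take $D=\prod_{p\in\mathcal S}p^{\ell^2}$ and let $Y'/D'$ be $\sum_{i\notin\mathcal S}h_i$ in lowest terms. This proves the claim.

*Reading off digits.* We have
$$0\le\sum_{p\in\mathcal S}(C^p-2^\ell h_p)\le2^\ell\,\ell\,4^{-\ell}<1.$$
So $Z=\lceil2^\ell Y/D\rceil$ equals $\sum_{p\in\mathcal S}C^p$. Finally, require
$$B^MX=\big(Z\bmod(C^{M^2}-B)\big)\bmod(C-1).$$
The first reduction replaces $C^p$ by $B^{\lfloor p/M^2\rfloor}C^{p\bmod M^2}$, and the second replaces $C$ by $1$. Both resulting sums are smaller than their moduli, because $B^{2M+1}<C-1$ for large $M$. Hence $X=\sum_{j<M}d_jB^j$, where $d_j$ counts the members of $\mathcal S$ in
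$$[M^3+jM^2,\;M^3+(j+1)M^2).$$
This proves the first property.

For large $x$ there is a prime in $[x,x+x^{0.63}]$ [Ingham, 1937]. So each of these intervals contains a prime, and every pattern of zeros and ones is attained. All numbers used have $M^{O(1)}$ bits. ∎

**Lemma 10.** *There is a fixed extended system $\mathrm{Tile}(m,M)$ that, for large $m$ and $M\ge m^2+m$, is solvable exactly when $m$ is tileable. In that case it has a solution with $M^{O(1)}$ bits. Its indices are fixed polynomials in $m$ and $M$. Except in powers, they are $M^3$ or $2M^3$.*

*Proof.* Let $O_r=(B^r-1)/(B-1)$, the number with $r$ digits $1$ in base $B$. Take a variable $X_\alpha$ for each tile $\alpha$, and fresh variables $U,U'$ in each equation below. Subject all of them to $\mathrm{Small}$. Require
$$\begin{aligned}
\textstyle\sum_\alpha X_\alpha&=O_{m^2},\\
BX_\alpha+X_\beta+U+U'&=O_{m^2+m}+\frac{B^{m^2+m}-1}{B^m-1}&&\text{for horizontally forbidden }(\alpha,\beta),\\
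B^mX_\alpha+X_\beta+U&=O_{m^2+m}&&\text{for vertically forbidden }(\alpha,\beta),\\
X_\alpha&=U+1+B^{m-1}+B^{m^2-m}+B^{m^2-1}&&\text{for the designated }\alpha.
\end{aligned}$$
The digits are at most $M^2$ and $B=2M^3$. So no carries occur, and the equations hold digit by digit.

Number the cells row by row. The first equation puts exactly one tile on each cell. The next two exclude forbidden neighbours, where the extra summand exempts the transitions between rows. The last fixes the corners. Conversely, a tiling gives a solution in which every $X_\alpha$, $U$ and $U'$ has digits in $\{0,1\}$. ∎

It remains to eliminate the special functions. Fast factorials by integer division go back to Shamir [1979]. We combine doubling with the evaluation of polynomials by remainders, cf. [Lürwer-Brüggemeier and Ziegler, 2008].

**Lemma 11.** *For $k=2^r$, a system defining $k!$, $T^{\underline k}$ and $I_k(T,z)$ can be constructed in time polynomial in $r$. For given $T,z$ it has a solution with $2^{O(r^2)}\log(T+z+2)$ bits.*

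*Proof.* Let
$$\boldsymbol A(x)=\begin{pmatrix}(T-x)z&x+1\\0&x+1\end{pmatrix},\qquad \boldsymbol\Pi_n(x)=\boldsymbol A(x)\boldsymbol A(x+1)\cdots\boldsymbol A(x+n-1).$$
Induction shows that
$$\boldsymbol\Pi_k(0)=\begin{pmatrix}z^kT^{\underline k}&I_k(T,z)\\0&k!\end{pmatrix}.$$
It suffices to compute this matrix, using $z=1$ for the falling factorial.

Put $\Lambda_r=2(T+z+k+2)$ and $\Lambda_j=\Lambda_{j+1}^{4k}$, computed by repeated squaring. Let $W_r=0$, and $W_j=\Lambda_j$ for $j<r$. We compute $\boldsymbol\Pi_{2^j}(W_j)$ for $j=0,\dots,r$, starting from $\boldsymbol A(W_0)$.

Let $x\in\{W_{j+1},W_{j+1}+2^j\}$. Each factor of $\boldsymbol\Pi_{2^j}(x)$ has absolute row sums at most $\Lambda_{j+1}^2$. The entries of the product are thus bounded in absolute value by $\Lambda_{j+1}^{2k}<(W_j-x)/2$. They are integer polynomials in $x$. Hence they are the least absolute residues, modulo $W_j-x$, of the entries of $\boldsymbol\Pi_{2^j}(W_j)$.

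Multiplying the two matrices so obtained gives $\boldsymbol\Pi_{2^{j+1}}(W_{j+1})$. All values are bounded by $\Lambda_0^{O(k)}$. ∎

*Proof of Theorem 1.* Small $m$ are handled by a table. Otherwise, let $M$ be the least power of two with $M\ge m^2+m$. Substituting $m$ and $M$ into $\mathrm{Tile}$ makes all indices constants of size $m^{O(1)}$. Eliminate powers by repeated squaring and the other special functions by Lemma 11.

This gives, in time polynomial in $\log m$, a system that is solvable exactly when $m$ is tileable. If solvable, it has a solution with $2^{O(\log^2m)}$ bits. Apply Theorem 4 with a sufficiently large $f=2^{O(\log^2m)}$. The binary representation of $f$ has polynomial length, so Proposition 8 gives hardness.

For membership, guess an input and evaluate the network and the specification. This takes time polynomial in their size and the bit-width, hence exponential time. ∎

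## 6 Verifying a Single FNN

The network of Theorem 1 grows with $m$ because the system does. For sigmoid and tanh we can use a fixed system instead, because these activations give access to the real exponential.

An *exp-system* is a system with additional atoms $\mathrm{Exp}(X,Y,Z)$. Such an atom requires $Z\ge100$ and $\frac14\le X/Z\le\frac34$, and it bounds $|Y-Ze^{X/Z}|$. The bound is $1$ in a *strict* solution. In a *loose* solution it is a constant $c_0$, fixed by the next lemma.

**Lemma 12.** *For the logistic sigmoid and tanh, Theorem 4 extends to exp-systems, with non-separated specifications. Its first part then yields a loose solution, and its second part assumes a strict one.*

*Proof.* Let $\theta(x)$ be the computed value of $\tanh x$, or of $2\sigma(2x)-1$ for the sigmoid. Then $\theta(x)=\tanh x+O(u)$ on $[0,3]$.

Let $\chi(y)=4/(y+1/y)^2$, so that $\tanh'x=\chi(e^x)$. On $[\frac65,3]$ we have $\frac1{10}\le|\chi'|\le1$. For an atom $\mathrm{Exp}(X,Y,Z)$, add its range conditions to the system, together with
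$$\tfrac65\le Y/Z\le3,\qquad R=\lfloor Z-X^2/Z\rfloor,\qquad R'=\lfloor Z\chi(Y/Z)\rfloor.$$
Let $g_Z,g_R,g_{R'}$ represent $Z,R,R'$. Add inputs $x\in[0,2]$ and $y\in[\frac15,\frac45]$ with
$$|\theta(x)-y|\le\delta,$$
$$|\theta(x+g_Z)-\theta(x)-g_R|\le3\delta,\qquad|\theta(y+g_Z)-\theta(y)-g_{R'}|\le3\delta.$$
We have $g_Z^2=o(\delta)$, $Z\delta=o(1)$ and $\tanh'=1-\tanh^2$. So, up to $o(1)$, the last two constraints say
$$|Z(1-y^2)-R|\le3,\qquad|Z\chi(e^y)-R'|\le3.$$
They imply $X/Z=y+O(1/Z)$ and $Y/Z=e^y+O(1/Z)$. This is the loose bound for a suitable $c_0$. If the strict bound holds, the roundings of $y=X/Z$ and $x=\operatorname{artanh}(X/Z)$ satisfy all three constraints. ∎

**Lemma 13.** *Each special function, with positive arguments and variable index $k\ge1$, has a fixed exp-system whose loose solutions all give the correct value. There are strict solutions whose bit-length is polynomial in $k$ and the bit-length of the arguments. For $W^k$ with $W\ge8k$, there is such a system with strict solutions bounded by $(W^k)^{O(1)}$.*

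*Proof.* We proceed in three steps.

*Real powers.* Let $8zT\le W$ and $\Omega\ge1$. We define a fraction within $1/\Omega$ of $(1+z/W)^T$. Put $Z=2c_1T\Omega$ for a large constant $c_1$, and require
$$\mathrm{Exp}(\tfrac Z2,Y_0,Z),\qquad\mathrm{Exp}(\tfrac Z2+X,Y_1,Z),\qquad\mathrm{Exp}(\tfrac Z2+TX,Y_2,Z),$$
$$|Y_1-Y_0(1+z/W)|\le5.$$
In a loose solution, $X/Z=\ln(1+z/W)+O(1/Z)$. Hence $Y_2/Y_0=(1+z/W)^T+O(T/Z)$, as required. Taking $X$ nearest to $Z\ln(1+z/W)$ gives a strict solution.

*Integer powers.* Let $W\ge8k$. The solutions $(x_n,y_n)$ in $\mathbb N$ of $x^2-(W^2-1)y^2=1$ satisfy $y_n\equiv n\pmod{W-1}$ and $W^n\le x_n\le(2W)^n$ [Davis, 1973]. Require a solution with $y\equiv k\pmod{W-1}$. Then $x\ge W^k$, and $x\le(2W)^k$ is possible.

Approximate $(1+1/W)^k$ to within $1/(3x^2)$. Require a reduced fraction with denominator $Q\le x$ that lies within $1/(3x^2)$ of this approximation. Distinct fractions with denominators at most $x$ differ by at least $1/x^2$. So the fraction is $(W+1)^k/W^k$, and $Q=W^k$. All values can be chosen below $(W^k)^{O(1)}$.

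For an arbitrary base $b$, put $W=(b+8k)^k+b$. Then $b^k=W^k\bmod(W-b)$.

*The other functions.* Put $\gamma_j=\binom Tjz^j\le(Tz)^j$ and $W=16(2Tz)^{k+1}$. The number $W^k(1+z/W)^T$ exceeds
$$R=\sum_{j\le k}\gamma_jW^{k-j}$$
by at most $\frac18$. So an approximation of $(1+z/W)^T$ to within $1/(8W^k)$ determines $R$ by rounding. Then
$$\gamma_k=R\bmod W,\qquad\sum_{j\le k}\gamma_j=R\bmod(W-1).$$
With $z=1$ this defines binomial coefficients. Robinson's identity $k!=\lfloor T^k/\binom Tk\rfloor$, valid for $T>(2k)^{k+1}$, defines factorials, cf. [Davis, 1973]. The functions $T^{\underline k}$ and $I_k$ follow. ∎

*Proof of Theorem 3.* By Lemmas 10 and 13, with $M=m^2+m$, there is a fixed exp-system with a variable $m$, constrained to be large, with two properties. Every loose solution has a tileable $m$. Every large tileable $m$ has a strict solution with $m^{O(1)}$ bits.

For a constant $d$, add the equations
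$$k=m^d,\qquad U=\big((8k)^k\big)^d.$$
Call this value $U_m$. By the last part of Lemma 13, we can choose $d$ so that $U_m$ bounds all values in these strict solutions.

Apply Lemma 12, and add the constraint $t_9\le\kappa_3g_U$ for a large constant $\kappa_3$. This is the pair $(N,L)$. By Lemma 5, every solution has $U\asymp2^{f/24}$. Conversely, the new constraint holds whenever $U\ge2^{f/24}/(8c)$.

Given $m$, compute a multiple $f$ of $24$ with
$$cU_m\le2^{f/24}\le8cU_m.$$
This only requires approximating $dk\log_2(8k)$, which takes time polynomial in $\log m$.

If $m$ is large and tileable, then $(N,L)$ is positive in $\mathbb F_f$. If $(N,L)$ is positive in $\mathbb F_f$, then some tileable $m'$ has $U_{m'}\asymp U_m$. Since $U_{m+1}/U_m\to\infty$, this forces $m'=m$ for large $m$. The finitely many remaining $m$ are mapped to fixed positive or negative instances. Membership follows as in Theorem 1. ∎

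## 7 Outlook

The table summarises the results for linear specifications, under the assumptions of the respective statements. Quantised entries in the middle column refer to the fixed-point family $\mathbb F_f$.

| | ReLU | Curved activation |
|---|---|---|
| Exact arithmetic | NP-complete | in PSPACE if rational piecewise polynomial |
| Unary width, fixed network and number of constraints | in P | NP-hard (Cor. 7) |
| Binary width | NP-complete (Prop. 2) | NEXPTIME-complete (Thm. 1) |
| Binary width as the only input | in NP | NEXPTIME-complete for one sigmoid or tanh instance (Thm. 3) |

The low complexity of quantised verification under linear specifications thus depends on piecewise linearity. With a curved activation, one layer already reaches the complexity of guessing and evaluating an exponentially long input. These results are asymptotic in the bit-width and do not bound running times for a particular hardware format.

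Two questions remain open. The first is whether Theorem 3 holds for every curved activation. For $x^2$ this appears close to the problem of Adleman and Manders [1976]. The second is whether fixed-point hardness holds for all implementations with an error of a few units in the last place, as it does in floating-point arithmetic.

## A Omitted proof from Section 3

*Proof of Proposition 2.* Evaluated in $\mathbb F_f$ with $f\ge3$, the constraints $v>0$ and $\frac38v=0$ force $v=u$. Variables with $0\le x_i\le v$ are then Boolean, and clauses are linear inequalities. This gives NP-hardness.

For membership one cannot simply guess the input. For even $f$, the additional constraint $3x+v=1$ forces an $x$ with $f$ fractional bits. We instead use the base-$t$ method of Chen et al. [2012], see also [Mansutti and Starchak, 2025]. Call a number *short* if its bit-length is polynomial in the instance size.

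If $f$ is at most twice the instance size, guess the input directly. Otherwise no parameter overflows. Put $t=2^f$, and write each value as $X/t$ with an integer $X$.

A parameter $w=p/q$ is rounded to $(wt+\rho)/t$, where the short rational $\rho$ is computable from $2^f\bmod2q$. Before saturation, a rounded product $Y/t$ is characterised by
$$2|tY-(wt+\rho)X|\le t,$$
with $Y$ even in case of equality. Sums and activations have similar descriptions. Guess which linear pieces, ties and saturations occur.

Write each unknown as $X_0+X_1t+X_2t^2$ with $0\le X_0,X_1<t$, and guess the short number $X_2$. Every condition becomes an inequality $\sum_{j\le3}\ell_jt^j\ge0$, where the $\ell_j$ are affine forms in the digits with short integer coefficients.

The carries $c_0=0$ and $c_{j+1}=\lfloor(\ell_j+c_j)/t\rfloor$ are short, and the inequality is equivalent to $c_4\ge0$. Guess the carries. Their defining conditions
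$$0\le\ell_j+c_j-c_{j+1}t<t$$
are linear in the digits and $t$. After adding slack variables, we have linear equations over $\mathbb N$ with short coefficients. We must decide whether they have a solution with $t=2^f$.

Every solution is the sum of a short solution and multiples of short homogeneous solutions [Pottier, 1991]. If none of the latter has a positive $t$-component, the short solution is a certificate. Otherwise fix one with $t$-component $\pi>0$, and reduce all multiplicities modulo $\pi$. There are only exponentially many short vectors, so the result is a short solution. Its $t$-component $t_0$ satisfies $t_0\le2^f$ and $t_0\equiv2^f\pmod\pi$.

Conversely, any such pair of a solution and a homogeneous solution yields a solution with $t=2^f$. The pair can be checked in polynomial time by modular exponentiation. ∎
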